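\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\moy}[1]{\left\langle #1\right\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Nt}{\moy{\mathcal N_{\rm tot}}}
\newcommand{\I}{\mathbb I}
\newcommand{\HS}{{\rm HS}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}

\begin{document}

\title{Counting equilibria with power-law rates and long-range correlated Jacobians: can the truncation in the Spivak--Zyuzin problem be removed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ equations $i^{1/\eta}u_i=\gamma f_i({\bf u})$, $1<\eta<2$, coupled by a stationary Gaussian field whose Jacobian entries have correlations decaying with exponent $\alpha$. The case $\eta=3/2$, $\alpha=2/3$ was proposed by Spivak and Zyuzin for waves in a nonlinear disordered medium. Lacroix-A-Chez-Toine and Fyodorov introduced the truncation $N$ and left the evaluation of the count open. The proposed covariance tensor is not positive for large $N$, so we work with two explicit corrected forms of it. For both we prove that the mean number of solutions has a finite limit as $N\to\infty$ if and only if $\alpha>2-2/\eta$. The Spivak--Zyuzin exponents lie exactly on the boundary. There, for every $\gamma>0$, the mean number eventually lies between two positive powers of $N$. When $\gamma$ and $N/\gamma^6$ tend to infinity, its logarithm is asymptotic to $\frac{\pi^6\epsilon^2}{2\Gamma(2/3)^3}\gamma^6\ln(N/\gamma^6)$, where $\epsilon$ is the short-distance cut-off of the correlations. This is to be compared with the heuristic estimate $\frac23\gamma^{3/2}$. We also obtain the annealed total complexity for every $\alpha>0$. The proofs rest on a dimension-free estimate for the mean modulus of a Gaussian determinant.
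\end{abstract}

\section{Introduction and definition of the model}

The equilibria of a large system $\partial_tu_i=-\mu_iu_i+\gamma f_i({\bf u})$, with relaxation rates $\mu_i$ and random interactions $f_i$, are the real solutions of
\begin{equation}\label{eqs}
\mu_i u_i=\gamma f_i({\bf u})\;,\qquad i=1,\dots,N\;.
\end{equation}
Finding their number $\mathcal N_{\rm tot}$ is the nonlinear counterpart of May's stability problem \cite{M72}. For equal rates and isotropic Gaussian fields, the growth rate of the mean $\Nt$ was obtained from the Kac--Rice formula in \cite{F04,FK16,BAFK21}. Unequal rates were treated rigorously for gradient fields in \cite{BBMa}, and under a self-averaging hypothesis for non-gradient fields in \cite{LF}. For recent work on typical rather than mean counts, see \cite{K22,LLR}.

One motivation of \cite{LF} was a problem of Spivak and Zyuzin \cite{SZ}. Expanding the intensity of a wave in a nonlinear disordered sample over diffusion modes, they obtained an infinite system \eqref{eqs} with $\mu_i=i^{2/3}$, and estimated that $\ln\mathcal N_{\rm tot}\approx\frac23\gamma^{3/2}$ for $\gamma\gg1$. To make the problem precise, the authors of \cite{LF} kept $N$ modes, intending to let $N\to\infty$, and wrote the covariance of $X_{ij}=\partial_if_j$ as
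\begin{equation}\label{printed}
\moy{X_{ij}X_{kl}}=\frac{(j/l)^{1/3}+(l/j)^{1/3}}{2}\left(\frac{\epsilon}{|i-k|+|j-l|+\epsilon}\right)^{2/3},\qquad\epsilon>0\;.
\end{equation}
Their numerics at $N=10^2$ disagreed with the estimate of \cite{SZ}, and they left the analytical evaluation open.

Both works look for the count as a function of $\gamma$. Here we ask whether such a function exists: {\it does the mean number of solutions converge when the truncation is removed?} Since the rates grow while the couplings stay bounded, one might expect the fast modes to be harmless. We show that this is so exactly when the correlations decay faster than a critical power, and that the power in \eqref{printed} is the critical one. Every scale then contributes equally to $\ln\Nt$, and we compute that contribution at strong coupling.

The quantity to be found is thus of order $\ln N$. The determinant asymptotics for non-invariant ensembles in \cite{BBMb} (symmetric matrices) and \cite{HS} (independent entries or independent reciprocal pairs) have errors $o(N)$, so they cannot resolve it. We use instead an estimate whose error is controlled by the variance of a trace.

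\subsection{Definition of the model}

Throughout, we fix $1<\eta<2$, $\alpha>0$, $\epsilon>0$ and set
\[
\beta=\frac1\eta\;,\qquad \mu_i=i^\beta\;,\qquad D={\rm diag}(\mu_1,\dots,\mu_N)\;,\qquad \Lambda(n)=\left(\frac{\epsilon}{n+\epsilon}\right)^\alpha.
\]
Constants $C$, and those implied by $O$, $\gtrsim$, $\asymp$, depend only on $\eta,\alpha,\epsilon$. Angular brackets denote the mean, and $\preceq$ is the positive semidefinite order.

Formula \eqref{printed}, given in \cite{SZ} only as an order of magnitude, cannot be used as it stands. It assigns to $\sum_{i\le N}(X_{i1}-X_{i2})$ the variance
\[
9\epsilon^{2/3}\Big[1-\tfrac12\big(2^{1/3}+2^{-1/3}\big)\Big]N^{4/3}+O(N)\;,
\]
which is negative for large $N$. We consider two ways of restoring positivity. The first drops the prefactor, and the second keeps it and subtracts an image term:
\begin{align}
C_{ijkl}&=\Lambda(|i-k|+|j-l|)\;,\label{Ca}\\
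C_{ijkl}&=\frac{\mu_j+\mu_l}{2\sqrt{\mu_j\mu_l}}\Big[\Lambda(|i-k|+|j-l|)-\Lambda(|i-k|+j+l)\Big]\;.\label{Cb}
\end{align}
For $\eta=3/2$, $\alpha=2/3$, both are asymptotic to \eqref{printed} in the region $1+|i-k|+|j-l|\ll\min(j,l)$. All our results hold for either choice.

We take ${\bf f}$ to be any smooth, stationary, centred Gaussian field on $\mathbb R^N$ such that, at coinciding points,
\begin{equation}\label{cov}
\moy{f_if_j}=\delta_{ij}\;,\qquad\moy{f_iX_{kl}}=0\;,\qquad\moy{X_{ij}X_{kl}}=C_{ijkl}\;.
\end{equation}
The function $\Lambda$ is the Laplace transform of the probability measure
\[
\nu(dt)=\frac{\epsilon^\alpha}{\Gamma(\alpha)}\,t^{\alpha-1}e^{-\epsilon t}\,dt\;,\qquad t>0\;.
\]
Therefore
\begin{equation}\label{mix}
C_{ijkl}=\int (T_t)_{ik}(\tilde T_t)_{jl}\,\nu(dt)\;,\qquad (T_t)_{ik}=e^{-t|i-k|}\;,
\end{equation}
where $\tilde T_t=T_t$ for \eqref{Ca}, and $(\tilde T_t)_{jl}=\frac{\mu_j+\mu_l}{2\sqrt{\mu_j\mu_l}}\big(e^{-t|j-l|}-e^{-t(j+l)}\big)$ for \eqref{Cb}. Positivity of the latter matrix is proved in Appendix \ref{appB}.

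\medskip\noindent{\bf Remark 1.} Such fields exist. The covariance
$\moy{f_j({\bf u})f_l({\bf 0})}=s\int(\tilde T_t)_{jl}\,e^{-{\bf u}^TT_t{\bf u}/2s}\nu(dt)$
gives the last two conditions in \eqref{cov}. For small $s>0$, the first is then met by adding an independent Gaussian vector that does not depend on ${\bf u}$.

\medskip
By the Kac--Rice formula \cite[Chapter 6]{AW}, a Gaussian field ${\bf h}:\mathbb R^N\to\mathbb R^N$ with $C^2$ paths and non-degenerate one-point densities $p_{\bf u}$ has on average $\int\moy{|\det\partial{\bf h}({\bf u})|\,\big|\,{\bf h}({\bf u})=0}p_{\bf u}(0)\,d{\bf u}$ zeros. In our case $X$ is independent of ${\bf f}$ at the same point, and $\int p_{\bf u}(0)\,d{\bf u}=1/\det D$. As in \cite{LF}, this gives
\begin{equation}\label{KR}
\Nt=\moy{|\det(\I+K)|}\;,\qquad K=-\gamma D^{-1/2}XD^{-1/2}\;.
\end{equation}

Section \ref{res} states the results. In Section \ref{der} we reduce \eqref{KR} to a scalar variational problem, which we analyse in Section \ref{ana}. Section \ref{con} lists what remains open. Appendix \ref{appA} proves the random matrix estimate, and Appendix \ref{appB} contains the extra argument needed for \eqref{Cb}.

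\section{Summary of the main results}\label{res}

\subsection{Random matrix result}

Let $A_t,B_t$ be bounded measurable families of real positive semidefinite matrices. We call a real centred Gaussian matrix $K$ {\it of type $(A,B)$} if $\moy{K_{ij}K_{kl}}=\int(A_t)_{ik}(B_t)_{jl}\,\nu(dt)$. We write $\Phi(z)=\ln(1+z^2)$, which is increasing and $1$-Lipschitz on $[0,\infty)$. Suprema over $r$ always run over non-negative functions in $L^2(\nu)$, with norm $\|r\|$. Define
\[
W(r)=\int r(t)A_t\,\nu(dt)\;,\qquad
\Sigma_\delta=\frac12\sup_r\Big[\Tr\Phi(W(r))-(1-\delta)\|r\|^2\Big]\;.
\]

\begin{proposition}
Let $K$ be of type $(A,A)$, and let $V=\moy{(\Tr K)^2}=\int\Tr A_t^2\,\nu(dt)$. For $0<\delta<1$,
\begin{equation}\label{prop}
3\Sigma_0-2\Sigma_\delta-\frac{3V}{\delta}\le\ln\moy{|\det(\I+K)|}\le\frac12\ln\moy{\det(\I+K)^2}\le\Sigma_\delta+\frac V{2\delta}\;.
\end{equation}
\end{proposition}

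The dimension does not appear in \eqref{prop}, and $\nu$ may be any probability measure on $(0,\infty)$. The proof uses the standard duality between real Ginibre and complex antisymmetric matrices; see \cite{LZ} for a covariance that is a single product, and \cite{For} for a review. Controlling a determinant through its second and fourth moments is also the strategy of \cite{HS}. Related variational formulae for free matrix-valued semicircular elements are proved in \cite{MS,Kar}.

\subsection{Mean number of solutions}

Let $P_t(p)=\sinh t/(\cosh t-\cos p)$ be the symbol of $T_t$, and set
\begin{equation}\label{L}
w_r(p)=\int r(t)P_t(p)\,\nu(dt)\;,\qquad
\mathcal L_x(r)=\int_0^xdy\int_0^\pi\frac{dp}\pi\,\Phi\!\left(\frac{w_r(p)}{y^\beta}\right).
\end{equation}
The count is governed by the non-decreasing scaling function
\begin{equation}\label{F}
F(x)=\frac12\sup_r\big[\mathcal L_x(r)-\|r\|^2\big]
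\end{equation}
and by the parameters
\[
\alpha_c=2-\frac2\eta\;,\qquad q=\frac{2\eta}{2-\eta}\;,\qquad G=\gamma^q\;.
\]
We put $v_N=1$, $\ln N$ or $N^{\alpha_c-\alpha}$ according as $\alpha>\alpha_c$, $\alpha=\alpha_c$ or $\alpha<\alpha_c$.

\begin{theorem}\label{T1}
For either tensor \eqref{Ca}, \eqref{Cb}, and all $N\ge2$, $\gamma>0$, $0<\delta\le1$,
\[
\Big|\ln\Nt-G\,F(N/G)\Big|\le C\Big[\delta\,G\,F(N/G)+\delta^{-1-\alpha_c}\gamma^2v_N\Big]\;.
\]
\end{theorem}

\begin{theorem}\label{T2}
For either tensor \eqref{Ca}, \eqref{Cb} and any fixed $\gamma>0$, the following holds as $N\to\infty$.
\begin{itemize}
\item[(i)] If $\alpha>\alpha_c$, then $\Nt$ converges to a finite limit $\mathcal N_\infty(\gamma)$. Moreover $0<F(\infty)<\infty$, and $\ln\mathcal N_\infty(\gamma)\sim F(\infty)\gamma^q$ as $\gamma\to\infty$.
\item[(ii)] If $\alpha=\alpha_c$, the lower and upper limits $\theta_-(\gamma)$, $\theta_+(\gamma)$ of $\ln\Nt/\ln N$ are positive and finite. Moreover $F(x)=\mathcal A\ln x+O(1)$ for $x\ge1$, and $\theta_\pm(\gamma)\sim\mathcal A\gamma^q$ as $\gamma\to\infty$, where
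\begin{equation}\label{A}
\mathcal A=\frac{2-\eta}{2\eta}\left(\frac{\eta}{2\sin\frac{\pi\eta}2}\right)^{\frac2{2-\eta}}
\left(\frac{\pi^2\epsilon^{\alpha_c}}{\Gamma(\alpha_c)\sin^2\frac{\pi}{2\eta}}\right)^{\frac\eta{2-\eta}}.
\end{equation}
\item[(iii)] If $\alpha<\alpha_c$, then $\ln\Nt\sim G\,F(N/G)$, and $F(x)\asymp x^\zeta$ for $x\ge1$, with $\zeta=(\alpha_c-\alpha)/(1-\alpha)$.
\end{itemize}
\end{theorem}

For $\eta=3/2$ one has $\alpha_c=2/3$ and $q=6$, so the Spivak--Zyuzin exponents fall under (ii).

\begin{corollary}\label{C1}
Let $\eta=3/2$, $\alpha=2/3$, with either tensor \eqref{Ca}, \eqref{Cb}. Then $\Nt\to\infty$ as $N\to\infty$ for every $\gamma>0$. Uniformly in $\gamma\ge1$ and $N\ge\max(2,\gamma^6)$,
\begin{equation}\label{main}
\ln\Nt=\left[\frac{\pi^6\epsilon^2}{2\,\Gamma(2/3)^3}\,\gamma^6+O(\gamma^{9/2})\right]\ln\frac N{\gamma^6}+O(\gamma^6)\;.
\end{equation}
\end{corollary}

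\noindent{\bf Remark 2.} The estimate of \cite{SZ} retains only the modes with $i^{2/3}<\gamma$. Informally, $n$ coupled modes have a random Jacobian of size $\gamma\sqrt n$, which competes with $n^{2/3}$ up to $n\sim\gamma^6$. This exponent is implicit in the zero-range formula of \cite{LF}. The logarithm comes from the correlations: those of range $1/t$ activate modes up to $i\sim\gamma^6/t$, and all octaves of $t$ contribute equally. Note also that $N=10^2$ is below $\gamma^6$ as soon as $\gamma\ge2.2$.

\subsection{Annealed complexity}

In the normalisation of \cite{LF}, the rates are $(k/N)^{1/\eta}$ and the Jacobian has covariance $\frac cNC_{ijkl}$. This is the same as taking $\gamma^2=cN^{2\beta-1}$ in \eqref{eqs}.

\begin{corollary}\label{C2}
For either tensor \eqref{Ca}, \eqref{Cb} and every $c>0$, the limit $\Xi_{\rm tot}(c)=\lim N^{-1}\ln\Nt$ exists and equals $c^{q/2}F(c^{-q/2})>0$. As $c\to0$,
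\[
\Xi_{\rm tot}(c)\;\begin{cases}
\sim F(\infty)\,c^{\eta/(2-\eta)}\;,&\alpha>\alpha_c\;,\\[2pt]
\sim\frac\eta{2-\eta}\,\mathcal A\,c^{\eta/(2-\eta)}\ln(1/c)\;,&\alpha=\alpha_c\;,\\[2pt]
\asymp c^{1/(1-\alpha)}\;,&\alpha<\alpha_c\;.
\end{cases}
\]
\end{corollary}

Thus the threshold law $c^{\eta/(2-\eta)}$ found in \cite{LF} survives the correlations exactly when $\alpha>\alpha_c$. For $\alpha<\alpha_c$ the exponent does not depend on $\eta$. This resembles the Weinrib--Halperin criterion for correlated disorder \cite{WH}.

\medskip\noindent{\bf Example.} Uncorrelated entries correspond to replacing $P_t$ by $1$. Then $w_r$ is a constant $w$, and
\[
F(\infty)=\frac12\max_{w\ge0}\left[\frac{\pi w^\eta}{\sin\frac{\pi\eta}2}-w^2\right]=\frac{2-\eta}{2\eta}\left(\frac{\pi\eta}{2\sin\frac{\pi\eta}2}\right)^{\frac2{2-\eta}},
\]
which is the amplitude obtained in \cite{LF}.

\section{Derivation of the finite $N$ estimate}\label{der}

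In this section we prove Theorem \ref{T1}. It is enough to treat $\delta\le\delta_0$ for a small constant $\delta_0$, since larger $\delta$ then follow by increasing $C$. By \eqref{mix}, the matrix $K$ in \eqref{KR} is of type $(A,B)$ with
\[
A_t=\gamma D^{-1/2}T_tD^{-1/2}\;,\qquad B_t=\gamma D^{-1/2}\tilde T_tD^{-1/2}\;.
\]
We shall enclose both families between two simpler ones and apply the Proposition to those.

\subsection{Comparison of covariances}

Let $\mathcal K$ be the cone of finite sums of tensors $a_ia_kb_jb_l$, with ${\bf a},{\bf b}\in\mathbb R^N$. It is closed, being generated by a compact set of tensors of trace one. It therefore contains the covariance of every matrix of type $(A,B)$.

\begin{lemma}\label{mono}
Let $K,K'$ be centred Gaussian matrices with ${\rm Cov}(K')-{\rm Cov}(K)\in\mathcal K$. Then $\moy{|\det(\I+K)|^s}\le\moy{|\det(\I+K')|^s}$ for $s\ge1$. This applies in particular to types $(A,B)$ and $(A',B')$ with $A_t\preceq A'_t$, $B_t\preceq B'_t$.
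\end{lemma}

\begin{proof}
In law, $K'=K+\sum_m\xi_m{\bf a}_m{\bf b}_m^T$, with standard Gaussians $\xi_m$ independent of each other and of $K$. The determinant is affine along rank-one directions, so its average over the $\xi_m$ is $\det(\I+K)$. Jensen's inequality gives the first claim. For the second, write $A'\otimes B'-A\otimes B=(A'-A)\otimes B'+A\otimes(B'-B)$.
\end{proof}

\subsection{Decoupling into blocks}

We use a discrete form of Dirichlet bracketing. Define cut points by $x_0=1$ and $x_{\ell+1}=\min(N,x_\ell+\lceil\delta x_\ell\rceil)$, ending at $x_L=N$. Let $n_\ell=x_{\ell+1}-x_\ell$, and let the block $I_\ell$ consist of the $n_\ell-1$ integers strictly between $x_\ell$ and $x_{\ell+1}$. We always have $x_{\ell+1}\le2x_\ell$. If $I_\ell$ is non-empty, then $n_\ell\le2\delta x_\ell$.

The matrix $T_t$ is the covariance of a Gaussian Markov chain. Its inverse is tridiagonal, with interior rows $(-1,2\cosh t,-1)/(2\sinh t)$. Let $T_t^0$ be the conditional covariance of the chain given its values at the cuts, and let $R_t=T_t-T^0_t\succeq0$. Then $T_t^0=\sum_\ell T^0_{t,\ell}$, where $T^0_{t,\ell}$ is the inverse of the restriction of $T_t^{-1}$ to $I_\ell$, extended by zero. On $I_\ell$ its eigenvectors are the discrete sine waves, which do not depend on $t$. Its eigenvalues there are $P_t(\pi k/n_\ell)$, $1\le k<n_\ell$.

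The cost of the cuts is measured by
\[
d_t(n)=n-\sum_{k=1}^{n-1}P_t(\pi k/n)\;,\qquad E_t=1+\sum_{\ell<L}x_\ell^{-\beta}d_t(n_\ell)\;.
\]
Since $T_t$ has unit diagonal, $d_t(n_\ell)$ is the sum of $(R_t)_{jj}$ over $x_\ell\le j<x_{\ell+1}$. Hence
\begin{equation}\label{trR}
\Tr D^{-1}R_t\le E_t\;.
\end{equation}
The function $P_t$ decreases on $[0,\pi]$ and has mean one there. Consequently
\[
0\le d_t(n)\le\frac n\pi\int_0^{\pi/n}P_t(p)\,dp\le\min\big(n,P_t(0)\big)\le\min(n,1+2/t)\;.
\]
Put $Y=(1+2/t)/\delta$ and $m_t=\min(N,1+1/t)$. The terms of $E_t$ with $x_\ell\le Y$ add up to at most $2^\beta\int_1^{\min(N,2Y)}y^{-\beta}dy$. The others occur only if $N>Y$, and add up to at most $\delta Y^{1-\beta}\sum_{k\ge0}(1+\delta)^{-k\beta}\le CY^{1-\beta}$. So $E_t\le C(m_t/\delta)^{1-\beta}$. Since $2-2\beta=\alpha_c$ and $\int m_t^{\alpha_c}\nu(dt)\le Cv_N$, we get
\begin{equation}\label{E}
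\|E\|^2\le C\delta^{-\alpha_c}v_N\;.
\end{equation}
Also, $\frac12<\beta<1$ gives $\sum_{j\ge1}j^{-\beta}(j+k)^{-\beta}\le C(1+k)^{1-2\beta}$ for $k\ge0$. The Hilbert--Schmidt norm therefore satisfies
\begin{equation}\label{HS}
\big\|D^{-1/2}T_tD^{-1/2}\big\|_\HS^2\le C\sum_{k=0}^{N-1}(1+k)^{1-2\beta}e^{-2tk}\le Cm_t^{\alpha_c}\;.
\end{equation}

\begin{lemma}\label{sand}
There are a constant $C_1$ and matrices $\tilde R_t\succeq0$ such that
\[
(1-C_1\delta)T^0_t\preceq\tilde T_t\preceq(1+C_1\delta)T_t^0+\tilde R_t\;,\qquad\Tr D^{-1}\tilde R_t\le CE_t\;.
\]
\end{lemma}

For \eqref{Ca} this holds with $\tilde R_t=R_t$. The case \eqref{Cb} is proved in Appendix \ref{appB}. It follows that $A_t$ and $B_t$ both lie between
\begin{align*}
A_t^-&=(1-C_1\delta)\,\gamma D^{-1/2}T_t^0D^{-1/2}\;,\\
A_t^+&=\gamma D^{-1/2}\big[(1+C_1\delta)T_t^0+R_t+\tilde R_t\big]D^{-1/2}\;.
\end{align*}
We denote by $W^\pm,\Sigma^\pm_\delta,V^\pm$ the quantities of the Proposition for these two families.

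\subsection{Reduction to the scaling function}

The function $w_r$ is non-increasing in $p$. Compare it on each interval $(\pi(k-1)/n,\pi k/n)$ with its value at the right end, and on the last interval with zero. As $\Phi$ is increasing and $1$-Lipschitz, we obtain for $b\ge0$ and $n\ge1$
\begin{equation}\label{riem}
0\le n\int_0^\pi\frac{dp}\pi\,\Phi(bw_r(p))-\sum_{k=1}^{n-1}\Phi\big(bw_r(\pi k/n)\big)\le b\int r(t)\,d_t(n)\,\nu(dt)\;.
\end{equation}
On the block $I_\ell$, the $k$-th largest eigenvalue of $D^{-1/2}\big(\int rT_t^0\,d\nu\big)D^{-1/2}$ lies between $(1+2\delta)^{-1}x_\ell^{-\beta}w_r(\pi k/n_\ell)$ and $x_\ell^{-\beta}w_r(\pi k/n_\ell)$. We claim that
\begin{align}
\Tr\Phi(W^-(r))&\ge\mathcal L_N\big((1-C\delta)\gamma r\big)-C\gamma\|E\|\,\|r\|\;,\label{lo}\\
\Tr\Phi(W^+(r))&\le\mathcal L_N\big((1+C\delta)\gamma r\big)+C\gamma\|E\|\,\|r\|\;.\label{up}
\end{align}

For \eqref{lo}, apply the right inequality in \eqref{riem} for every $\ell<L$, including the empty blocks, and use $x_\ell^{-\beta}\ge y^{-\beta}$ on $[x_\ell,x_{\ell+1}]$. The remaining range $0<y<1$ contributes at most $C\gamma\int r\,d\nu$ to $\mathcal L_N$, because $\Phi(z)\le z$. The total error is at most $C\gamma\int rE\,d\nu$.

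For \eqref{up}, the terms $R_t+\tilde R_t$ raise each eigenvalue. By \eqref{trR} and Lemma \ref{sand}, they raise the sum of the eigenvalues by at most $C\gamma\int rE\,d\nu$, and so they raise $\Tr\Phi$ by no more than this. For the rest, use the left inequality in \eqref{riem}, and $x_\ell^{-\beta}\le(1+2\delta)y^{-\beta}$ on $[x_\ell,x_{\ell+1}]$ when $I_\ell$ is non-empty.

Now let $S(\gamma)=\frac12\sup_r[\mathcal L_N(\gamma r)-\|r\|^2]$. The substitution $y\to Gy$, $r\to G^{1/2}r$, together with $\gamma^2G^{1-2\beta}=1$, shows that $S(\gamma)=G\,F(N/G)$. Since $F$ is non-decreasing,
\begin{equation}\label{dil}
S(\lambda\gamma)\le\lambda^qS(\gamma)\quad(\lambda\ge1)\;,\qquad S(\lambda\gamma)\ge\lambda^qS(\gamma)\quad(0<\lambda\le1)\;.
\end{equation}
Put $\Delta=\delta^{-1-\alpha_c}\gamma^2v_N$. By \eqref{E}, the error terms in \eqref{lo}--\eqref{up} are at most $\delta\|r\|^2+C\Delta$. Rescaling $r$ and using \eqref{dil}, we find
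\[
\Sigma^-_0\ge(1-C\delta)S(\gamma)-C\Delta\;,\qquad
\Sigma_\delta^-\le\Sigma^+_\delta\le(1+C\delta)S(\gamma)+C\Delta\;.
\]
On positive matrices the Hilbert--Schmidt norm is monotone and is bounded by the trace. So \eqref{E} and \eqref{HS} give
\begin{equation}\label{V}
V^-\le V^+\le C\gamma^2\delta^{-\alpha_c}v_N=C\delta\Delta\;.
\end{equation}
Finally, Lemma \ref{mono} and the Proposition, applied to the types $(A^-,A^-)$ and $(A^+,A^+)$, yield
\begin{equation}\label{end}
\begin{aligned}
(1-C\delta)S(\gamma)-C\Delta\le\ln\Nt&\le\tfrac12\ln\moy{\det(\I+K)^2}\\
&\le(1+C\delta)S(\gamma)+C\Delta\;.
\end{aligned}
\end{equation}
This proves Theorem \ref{T1}.

\section{Analysis of the limit $N\to\infty$}\label{ana}

First, $0<F(x)<\infty$ for all $x>0$. Indeed $\mathcal L_x(r)\le Cx^{1-\beta}\|r\|$, while for a small constant $r$ the term $\mathcal L_x(r)$ is of order $r^\eta\gg r^2$.

To study large $x$ we pass to logarithmic scales. Write
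\[
\nu(dt)=a(t)^2\,t^{\alpha_c}\frac{dt}t\;,\qquad a(t)^2=\frac{\epsilon^\alpha}{\Gamma(\alpha)}t^{\alpha-\alpha_c}e^{-\epsilon t}\;,\qquad\rho(t)=r(t)a(t)t^{1-\beta}\;,
\]
so that $\|r\|^2=\int\rho^2\,dt/t$ and $w_r(p)=\int a\rho\,t^{1-\beta}P_t(p)\,dt/t$. Poisson summation gives $P_t(p)=\sum_{n\in\mathbb Z}2t/(t^2+(p+2\pi n)^2)$. For $0<p\le\pi$ the terms with $n\ne0$ add up to at most $Ct$. Hence
\begin{equation}\label{ker}
g(t/p)\le p^\beta t^{1-\beta}P_t(p)\le(1+Cp^2)(1+Ct^2)\,g(t/p)\;,\qquad g(u)=\frac{2u^{2-\beta}}{1+u^2}\;.
\end{equation}
We shall need the integrals
\begin{equation}\label{ints}
\kappa:=\int_0^\infty g(u)\frac{du}u=\frac\pi{\sin\frac{\pi\beta}2}\;,\qquad
\int_0^\infty\Phi(wy^{-\beta})\,dy=\frac{\pi w^\eta}{\sin\frac{\pi\eta}2}\;,
\end{equation}
and the elementary maximum
\begin{equation}\label{max}
\frac12\max_{\rho\ge0}\left[\frac{(\kappa a\rho)^\eta}{\sin\frac{\pi\eta}2}-\rho^2\right]=\mathcal A_0\,a^q\;,\qquad
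\mathcal A_0=\frac{2-\eta}{2\eta}\left(\frac{\eta\,\kappa^\eta}{2\sin\frac{\pi\eta}2}\right)^{\frac2{2-\eta}}.
\end{equation}
For $\alpha=\alpha_c$, the constant \eqref{A} is $\mathcal A=\mathcal A_0\,a(0)^q$.

\subsection{Upper bound on the scaling function}

By \eqref{ker}, Jensen's inequality for the measure $\kappa^{-1}g(t/p)\,dt/t$, and $\beta\eta=1$,
\[
w_r(p)^\eta\le\frac{1+Cp^2}p\,\kappa^{\eta-1}\int g(t/p)\big[(1+Ct^2)a\rho\big]^\eta\frac{dt}t\;.
\]
Since $g(u)\le2u^{2-\beta}$, we have $\int_0^\pi(1+Cp^2)g(t/p)\,dp/p\le\kappa(1+Ct^{2-\beta})$. Thus, with $\tilde a(t)=(1+t)^Ca(t)$,
\begin{equation}\label{Linf}
\mathcal L_\infty(r)=\frac1{\sin\frac{\pi\eta}2}\int_0^\pi w_r^\eta\,dp\le\int\frac{(\kappa\tilde a\rho)^\eta}{\sin\frac{\pi\eta}2}\,\frac{dt}t\;.
\end{equation}
Split $r=r_<+r_>$ into its parts on $t<t_*$ and $t\ge t_*$. The Lipschitz property of $\Phi$ gives
\[
\mathcal L_x(r)\le\mathcal L_\infty(r_>)+Cx^{1-\beta}\int r_<\,d\nu\le\mathcal L_\infty(r_>)+Cx^{1-\beta}t_*^{\alpha/2}\|r_<\|\;.
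\]
Maximising separately over $r_<$ and, by \eqref{Linf} and \eqref{max}, over $r_>$, we obtain
\begin{equation}\label{Fup}
F(x)\le\mathcal A_0\int_{t_*}^\infty\tilde a(t)^q\,\frac{dt}t+Cx^{\alpha_c}t_*^\alpha\;.
\end{equation}
Let $x\ge1$, and note that $q=2/(1-\alpha_c)$. There are three cases.
\begin{itemize}
\item For $\alpha>\alpha_c$, letting $t_*\to0$ shows that $F$ is bounded.
\item For $\alpha=\alpha_c$, the choice $t_*=1/x$ gives $F(x)\le\mathcal A\ln x+C$.
\item For $\alpha<\alpha_c$, the choice $t_*=x^{\zeta-1}$ makes both terms $O(x^\zeta)$.
\end{itemize}

\subsection{Lower bounds on the scaling function}

{\it The case $\alpha=\alpha_c$.} Let $\rho_0$ be the maximiser in \eqref{max} for $a=a(0)$. Take $\rho(t)=\rho_0e^{\epsilon t/2}$ on $[1/x,1]$ and zero elsewhere. Then $a\rho=a(0)\rho_0$ on this interval, and $\|r\|^2=\rho_0^2\ln x+O(1)$. For $1/x\le p\le1$, \eqref{ker} gives
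\[
p^\beta w_r(p)\ge b(p):=a(0)\rho_0\int_{1/(xp)}^{1/p}g(u)\frac{du}u=\kappa a(0)\rho_0-O\big(p^\beta+(xp)^{\beta-2}\big)\;.
\]
Substituting $y=z/p$ and using \eqref{ints},
\[
\int_0^x\Phi\big(w_r(p)y^{-\beta}\big)dy\ge\frac1p\int_0^{xp}\Phi\big(b(p)z^{-\beta}\big)dz\ge\frac1p\left[\frac{\pi\,b(p)^\eta}{\sin\frac{\pi\eta}2}-C(xp)^{1-2\beta}\right].
\]
All the error terms have bounded integrals against $dp/p$ on $[1/x,1]$. Therefore
\[
\mathcal L_x(r)\ge\frac{(\kappa a(0)\rho_0)^\eta}{\sin\frac{\pi\eta}2}\ln x-C\;,
\]
and $F(x)\ge\mathcal A\ln x-C$.

\medskip\noindent{\it The case $\alpha<\alpha_c$.} Let $t_*=x^{\zeta-1}$ and $0<s\le1$. Take $\rho=sx^{\zeta/2}$ on $[t_*/2,t_*]$ and zero elsewhere. For $p\le t_*$ we have $w_r(p)\gtrsim sx^{\zeta/2}t_*^{\alpha/2-1}=sx^\beta$. Hence $\mathcal L_x(r)\gtrsim s^\eta xt_*=s^\eta x^\zeta$, while $\|r\|^2=s^2x^\zeta\ln2$. A small fixed $s$ gives $F(x)\gtrsim x^\zeta$.

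\medskip
All the statements about $F$ in Theorem \ref{T2} are now proved. We combine them with Theorem \ref{T1}, letting $\delta\to0$ last. Part (iii) follows because $v_N=N^{\alpha_c-\alpha}=o(N^\zeta)$. The finiteness of $\theta_+$ is immediate. The large $\gamma$ asymptotics in (i) and (ii) follow because $q>2$. It remains to prove the positivity of $\theta_-$ for all $\gamma$, and the existence of the limit in (i).

\subsection{Divergence at arbitrarily weak coupling for $\alpha=\alpha_c$}

Fix $\delta=\delta_0$. For each non-empty block, let ${\bf e}_\ell$ be its normalised lowest sine wave, and let ${\bf v}_\ell=D^{-1/2}{\bf e}_\ell$. Then $A_t^-\succeq\frac\gamma2\sum_\ell P_t(\pi/n_\ell){\bf v}_\ell{\bf v}_\ell^T$. By Lemma \ref{mono}, the mean \eqref{KR} does not increase if we replace $K$ by
\[
\sum_\ell s_\ell\,\xi_\ell\,{\bf v}_\ell{\bf v}_\ell^T\;,\qquad s_\ell^2=\frac{\gamma^2}4\int P_t(\pi/n_\ell)^2\,\nu(dt)\;,
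\]
with independent standard Gaussians $\xi_\ell$. The vectors ${\bf v}_\ell$ have disjoint supports, so
\[
\Nt\ge\prod_\ell\moy{\big|1+s_\ell|{\bf v}_\ell|^2\xi_\ell\big|}\;.
\]
Restricting the integral to $1/n_\ell\le t\le2/n_\ell$ gives $s_\ell^2\gtrsim\gamma^2n_\ell^{2-\alpha_c}=\gamma^2n_\ell^{2\beta}$. Also $|{\bf v}_\ell|^2\ge(2x_\ell)^{-\beta}$, and $n_\ell\ge\delta_0x_\ell$ except possibly in the last block. So $s_\ell|{\bf v}_\ell|^2\gtrsim\gamma$ for at least $C^{-1}\ln N-C$ blocks. The function $\moy{|1+s\xi|}=1+2\moy{(s\xi-1)_+}$ is increasing and exceeds one for $s>0$. Hence $\theta_-(\gamma)>0$.

\subsection{Convergence for $\alpha>\alpha_c$}

The covariances of the entries of $K$ do not depend on $N$, so we may realise all the matrices as corners of one infinite Gaussian array. Write $\det(\I+K)=\sum_ke_k^{(N)}$, where $e_k^{(N)}$ is the sum of the principal minors $\det K_S$ with $S\subset\{1,\dots,N\}$, $|S|=k$.

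Each corner is a Gaussian combination of rank-one matrices. A minor of order $k$ is thus a homogeneous multi-affine polynomial of degree $k$ in independent Gaussians, and lies in the $k$-th Wiener chaos. Minors of different orders are therefore orthogonal. Moreover, only pairings between the two minors contribute to Wick's formula for $\moy{\det K_S\det K_{S'}}$.

There are $k!^3$ such terms. Each is the integral over $t_1,\dots,t_k$ of a product of entries of the $A_{t_m}$ and $B_{t_m}$. Every index occurs once in an $A$ factor and once in a $B$ factor. Summing over the indices and applying Cauchy--Schwarz, we find
\[
\sum_{|S|=|S'|=k}\big|\moy{\det K_S\det K_{S'}}\big|\le k!\left(\int\|A_t\|_\HS\|B_t\|_\HS\,\nu(dt)\right)^k\le k!\,(C\gamma^2)^k
\]
uniformly in $N$, by \eqref{V} with $\delta=\delta_0$. So each $e_k^{(N)}$ converges in $L^2$.

Furthermore, $\sum_k4^k\langle(e_k^{(N)})^2\rangle$ is the second moment of the determinant at coupling $2\gamma$. By \eqref{end} it is bounded in $N$, so the tails in $k$ are uniformly small. Hence $\det(\I+K)$ converges in $L^2$, and $\Nt$ converges. This completes the proof of Theorem \ref{T2}.

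\subsection{The two corollaries}

For $\eta=3/2$, formula \eqref{A} reads
\[
\mathcal A=\frac16\cdot\frac{81}{64}\cdot\left(\frac{4\pi^2\epsilon^{2/3}}{3\,\Gamma(2/3)}\right)^3=\frac{\pi^6\epsilon^2}{2\,\Gamma(2/3)^3}\;.
\]
Take $\delta=\gamma^{-3/2}$ in Theorem \ref{T1}. Both error terms are then $O(\gamma^{9/2}\ln N)$, which is $O(\gamma^{9/2}\ln(N/\gamma^6)+\gamma^6)$. Together with Theorem \ref{T2}(ii), this proves Corollary \ref{C1}.

For $\gamma^2=cN^{2\beta-1}$ we have $G=c^{q/2}N$ and $\gamma^2v_N=cN^{1-\alpha_c}v_N=o(N)$. Divide the estimate of Theorem \ref{T1} by $N$, and let $N\to\infty$ and then $\delta\to0$. This gives $\Xi_{\rm tot}(c)=c^{q/2}F(c^{-q/2})$. The behaviour as $c\to0$ follows from that of $F$, using $q(1-\zeta)/2=1/(1-\alpha)$ in the last case. This proves Corollary \ref{C2}.

\section{Conclusion}\label{con}

For rates $i^{1/\eta}$ with $1<\eta<2$, and the covariances \eqref{Ca} or \eqref{Cb}, the truncation can be removed from the mean count exactly when $\alpha>2-2/\eta$. The Spivak--Zyuzin exponents are marginal. The number of modes is then a parameter of the problem, and at strong coupling it enters through \eqref{main}.

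Several questions remain. We have not shown that $\theta_-(\gamma)=\theta_+(\gamma)$ at fixed $\gamma$. Our results concern the mean of the total count. By Markov's inequality they bound the typical count from above, but the latter may depend on correlations of ${\bf f}$ at distinct points, which \eqref{cov} does not fix. We have not counted stable equilibria. Finally, our theorems concern the Gaussian model, and we make no claim about the nonlinear wave equation from which \cite{SZ} derived it.

\appendix

\section{Derivation of the Proposition via Grassmann integration}\label{appA}

We shall prove that, for $s=1,2$,
\begin{equation}\label{mom}
\ln\moy{\det(\I+K)^2}\ge2\Sigma_0\;,\qquad\ln\moy{\det(\I+K)^{2s}}\le2s\,\Sigma_\delta+s(2s-1)\frac V\delta\;.
\end{equation}
These imply \eqref{prop}, since $\moy{Y^2}^{3/2}\moy{Y^4}^{-1/2}\le\moy{|Y|}\le\moy{Y^2}^{1/2}$ by H\"older's inequality.

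\medskip\noindent{\it Reduction to finite sums.} Given a finite partition into cells $J_m$ of positive measure, put $A_m=\nu(J_m)^{-1/2}\int_{J_m}A_t\,\nu(dt)$. Consider the covariance $\sum_m(A_m)_{ik}(A_m)_{jl}$, with $W(r)=\sum_mr_mA_m$, $\|r\|^2=\sum_mr_m^2$ and $V=\sum_m\Tr A_m^2$. This amounts to restricting $r$ to step functions, so $\Sigma_\delta$ does not increase. Neither does $V$, by Jensen's inequality. Along refining partitions that generate the Borel sets, the covariance and $\Sigma_0$ converge to their original values. The moments in \eqref{mom} are polynomials in the covariance. So it suffices to treat a finite family $A_1,\dots,A_M$.

\medskip\noindent{\it Duality.} Write $\det(\I+K)^{2s}$ as the Berezin integral of $\exp\sum_{a=1}^{2s}\bar\psi_a^T(\I+K)\psi_a$. The $A_m$ are symmetric, so $\psi_a^TA_m\psi_a=0$, and the average over $K$ produces the factor
\[
\exp\Big[-\sum_m\sum_{a<b}(\bar\psi_a^TA_m\bar\psi_b)(\psi_a^TA_m\psi_b)\Big]\;.
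\]
Let $Q_m$ be antisymmetric $2s\times2s$ matrices whose entries above the diagonal are independent standard complex Gaussians, and let $Z=\sum_mQ_m\otimes A_m$. The factor equals $\moy{\exp(\frac12\bar\psi^TZ\bar\psi-\frac12\psi^T\bar Z\psi)}$. The Berezin integral is now Gaussian. Expanding it gives $\sum_S|{\rm Pf}\,Z_S|^2>0$, where $S$ runs over the even sets of indices. Its square is $\det(\I-Z\bar Z)=\det(\I+ZZ^\dagger)$. Hence
\begin{equation}\label{dual}
\moy{\det(\I+K)^{2s}}=\moy{\det(\I+ZZ^\dagger)^{1/2}}\;.
\end{equation}

\medskip\noindent{\it Lower bound.} For $s=1$ the right side of \eqref{dual} is $\moy{\det(\I+W(z)W(z)^\dagger)}$, with $z$ a standard Gaussian vector in $\mathbb C^M$. By Cauchy--Binet, this determinant is the sum of $|\Pi(z)|^2$ over all minors $\Pi$ of $W(z)$, the empty one included. Every polynomial satisfies $|\Pi(r)|^2\le e^{\|r\|^2}\moy{|\Pi(z)|^2}$, by Cauchy--Schwarz on its coefficients. Summing over the minors gives
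\[
\moy{\det(\I+K)^2}\ge e^{-\|r\|^2}\det(\I+W(r)^2)
\]
for every real $r$. This is the first inequality in \eqref{mom}.

\medskip\noindent{\it Upper bound.} Fix $\sigma>0$, and let $r\in(0,\infty)^M$ maximise
\[
\Tr\Phi(W(r))-(1-\delta)\|r\|^2+2\sigma\sum_m\ln r_m\;.
\]
Put $W=W(r)$, $U=(\I+W^2)^{-1/2}$ and $H_{mn}=\Tr(A_mUA_nU)$. The weight $U$ plays the role of the unitary normaliser in \cite{Kar}. The matrix $H$ is the Gram matrix of the positive matrices $U^{1/2}A_mU^{1/2}$. So it is positive semidefinite, its entries are non-negative, and $\Tr H\le V$. The stationarity condition reads
\[
(Hr)_m=\Tr(A_mWU^2)=(1-\delta)r_m-\sigma/r_m\;.
\]
Since $r$ is a positive vector with $Hr\le(1-\delta)r$ entrywise, the Perron--Frobenius theorem gives $\|H\|\le1-\delta$. Multiplying the condition by $r_m$ and summing, we also get
\begin{equation}\label{stat}
\Tr(\I-U^2)=\Tr W^2U^2=(1-\delta)\|r\|^2-M\sigma\;.
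\end{equation}
Let $\hat U=\I_{2s}\otimes U$, and apply the inequality $\ln|\det\mathcal M|\le\frac12\Tr(\mathcal M\mathcal M^\dagger-\I)$ to
\[
\mathcal M=\begin{pmatrix}\hat U&\hat U^{1/2}Z\hat U^{1/2}\\-\hat U^{1/2}Z^\dagger\hat U^{1/2}&\hat U\end{pmatrix},\qquad\det\mathcal M=(\det\hat U)^2\det(\I+ZZ^\dagger)\;.
\]
The result is
\[
\frac12\ln\det(\I+ZZ^\dagger)\le s\big[\Tr\Phi(W)-\Tr(\I-U^2)\big]+\sum_{a<b}\sum_{m,n}H_{mn}Q_m^{ab}\,\overline{Q_n^{ab}}\;.
\]
By \eqref{stat}, the bracket is at most $2\Sigma_\delta+M\sigma$. There are $s(2s-1)$ pairs $a<b$, so the exponential of the last sum has mean $\det(\I-H)^{-s(2s-1)}$. Finally, $-\ln\det(\I-H)\le\Tr H/\delta\le V/\delta$. Inserting these bounds in \eqref{dual} and letting $\sigma\to0$ proves the second inequality in \eqref{mom}.

\section{Some properties of the covariance with an image term}\label{appB}

We prove Lemma \ref{sand} for the tensor \eqref{Cb}, dropping the subscript $t$. The matrix $T'_{jl}=e^{-t|j-l|}-e^{-t(j+l)}$ is the covariance of the Markov chain conditioned to vanish at the site $0$. With $O_\ell=(D/\mu_{x_\ell})^{1/2}$ we have
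\[
\tilde T=\mathcal H(T')\;,\qquad\mathcal H(M)=\tfrac12\big(O_\ell MO_\ell^{-1}+O_\ell^{-1}MO_\ell\big)\;,
\]
and the linear map $\mathcal H$ does not depend on $\ell$.

The quadratic form of $(T')^{-1}$ is
\[
\mathcal E(\phi)=\frac1{2\sinh t}\Big[\sum_{j=0}^{N-1}(\phi_{j+1}-\phi_j)^2+\sum_{j=1}^Ns_j\phi_j^2\Big]\;,\qquad\phi_0=0\;,
\]
where $s_j=2\cosh t-2$ for $j<N$ and $s_N=e^t-1$. Let $\mathcal E_\ell$ be the part of $\mathcal E$ coming from the edges in $[x_\ell,x_{\ell+1}]$ and the sites in $I_\ell$. On vectors supported in $I_\ell$, it is the form of the inverse of $T^0_\ell$.

\medskip\noindent{\it Slowly varying multipliers.} Suppose $I_\ell$ is non-empty. On $[x_\ell,x_{\ell+1}]$ the entries of $O_\ell^{\pm1}$ are at most $1+C\delta$, and they change by at most $C/x_\ell$ per step. A vector supported in $I_\ell$ satisfies the Poincar\'e inequality $|\phi|\le\frac12n_\ell|\nabla\phi|\le\delta x_\ell|\nabla\phi|$, where $(\nabla\phi)_j=\phi_{j+1}-\phi_j$. Hence $\mathcal E_\ell(O_\ell^{\pm1}\phi)\le(1+C\delta)\mathcal E_\ell(\phi)$. Using both signs and inverting, we get
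\begin{equation}\label{mult}
(1-C\delta)T_\ell^0\preceq O_\ell^{\pm1}T_\ell^0O_\ell^{\pm1}\preceq(1+C\delta)T^0_\ell\;.
\end{equation}

\medskip\noindent{\it Lower bound and positivity.} With $\mu_0=0$,
\[
(\mu_{j+1}\phi_{j+1}-\mu_j\phi_j)(\phi_{j+1}-\phi_j)=\frac{\mu_j+\mu_{j+1}}2(\phi_{j+1}-\phi_j)^2+\frac{\mu_{j+1}-\mu_j}2(\phi_{j+1}^2-\phi_j^2)\;.
\]
The last terms have a non-negative sum over $0\le j<N$. This follows by summation by parts, because $\phi_0=0$ and $\mu_j$ is increasing and concave. So the bilinear form satisfies $\mathcal E(D\phi,\phi)\ge\sum_\ell\mu_{x_\ell}\mathcal E_\ell(\phi)$.

For any vector $\chi$, take $\phi=T'\chi$ and $\psi=T_\ell^0\chi$. Then $\mathcal E(D\phi,\phi)=\chi^TDT'\chi$, and
\[
\mathcal E_\ell(\phi)\ge2\mathcal E_\ell(\phi,\psi)-\mathcal E_\ell(\psi)=\chi^TT^0_\ell\chi\;.
\]
Thus $\frac12(DT'+T'D)\succeq\sum_\ell\mu_{x_\ell}T^0_\ell$. Multiplying on both sides by $D^{-1/2}$ and using \eqref{mult},
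\[
\tilde T\succeq\sum_\ell O_\ell^{-1}T^0_\ell O_\ell^{-1}\succeq(1-C\delta)T^0\;.
\]
In particular $\tilde T\succeq0$.

\medskip\noindent{\it Upper bound.} For $M\succeq0$, positivity of $(O_\ell-O_\ell^{-1})M(O_\ell-O_\ell^{-1})$ gives
\[
\mathcal H(M)\preceq\mathcal H_\ell(M):=\tfrac12\big(O_\ell MO_\ell+O_\ell^{-1}MO_\ell^{-1}\big)\;.
\]
Applying this to each block and using \eqref{mult}, we get $\mathcal H(T^0)\preceq(1+C\delta)T^0$.

Next, reveal the values of the conditioned chain at the cuts one by one, from right to left. This gives $T'-T^0=\sum_{\ell=0}^L{\bf b}_\ell{\bf b}_\ell^T$, where $b_\ell(j)$ is proportional to the covariance of the sites $j$ and $x_\ell$ given the cuts to the right of $x_\ell$. The upper bound in Lemma \ref{sand} therefore holds with $\tilde R=\sum_\ell\mathcal H_\ell({\bf b}_\ell{\bf b}_\ell^T)\succeq0$.

By the Markov property, $b_\ell(j)$ vanishes for $j>2x_\ell$ and is proportional to $\sinh(tj)$ for $j\le x_\ell$. Since $\sinh(tj)/j$ increases, the mean of $j^{-2\beta}$ over $1\le j\le x_\ell$ with weights $\sinh^2(tj)$ is at most its mean with weights $j^2$. The latter is at most $Cx_\ell^{-2\beta}$. Consequently
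\begin{align*}
\Tr D^{-1}\tilde R&=\frac12\sum_{\ell,j}b_\ell(j)^2\big(x_\ell^{-\beta}+x_\ell^\beta j^{-2\beta}\big)\le C\sum_\ell x_\ell^{-\beta}|{\bf b}_\ell|^2\\
&\le C\Tr D^{-1}(T'-T^0)\le C\Tr D^{-1}R\;,
\end{align*}
where the last step uses $T'\preceq T$. Together with \eqref{trR}, this proves Lemma \ref{sand}.

\end{document}
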